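# Decomposing Probabilistic Scores Without Nested Information: Exact Conditions and Sharp Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chain decomposition of Charpentier and Fernandes Machado (2026) splits an expected proper loss into reliability, information loss and residual uncertainty. It assumes nested information levels and finitely many labels. We replace nesting by a necessary and sufficient condition: every one-dimensional projection of the two conditional laws must form a martingale. Equivalently, the decomposition holds for all proper losses as soon as it holds for decision problems with two actions. With three or more labels, this is strictly weaker than the classical sufficiency condition. For bounded losses, the result extends to any standard Borel label space under a domination assumption that cannot be dropped. We also determine its stability. If $K\ge3$ and the two-action identities hold up to $\varepsilon$, the worst error over proper losses with $s$ bounded derivatives has exact order $\varepsilon^{\min(1,\,2s/K)}$, where $K$ is the number of labels.

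## 1 Introduction

Competing forecasts of the same outcome are seldom built on nested information. Two models may use different features, and the output of an ensemble need not determine the outputs of its members. One would still like to explain the gap between their losses by a divergence between their predictions.

For nested levels $\mathcal A\subseteq\mathcal B$ and finitely many labels, Theorem 2.2 of Charpentier and Fernandes Machado (2026) provides such an explanation. Every $\mathcal A$-measurable predictor $T$ satisfies

$$
\mathbb E[\ell(T,Y)]=\mathbb E[d_\ell(T,Q_{\mathcal A})]+\mathbb E[d_\ell(Q_{\mathcal A},Q_{\mathcal B})]+\mathbb E[\mathcal E_\ell(Q_{\mathcal B})].\tag{1}
$$

We determine exactly when (1) holds for all proper losses, and how badly it can fail when the condition is only nearly met. The explanation is geometric. A proper loss is a supergradient of its entropy, and a gradient does no work around a closed loop. The drift from $Q_{\mathcal A}$ to $Q_{\mathcal B}$ may therefore circulate in the simplex without affecting (1).

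### 1.1 Setup and notation

The label $Y$ takes values in a standard Borel space $\mathcal Y$, and $\Delta(\mathcal Y)$ is the set of probability measures on $\mathcal Y$. Write $\langle h,p\rangle=\int h\,dp$. For a sub-$\sigma$-algebra $\mathcal A$, let $Q_{\mathcal A}=\mathbb P(Y\in\cdot\mid\mathcal A)$. When $|\mathcal Y|=K<\infty$, let $m$ be the uniform law and let $\mathbb H=\{x\in\mathbb R^K:\sum_yx_y=0\}$, with Euclidean norm $|\cdot|$.

A jointly measurable loss $\ell(p,y)$ has risk, entropy and divergence

$$
L(p,q)=\langle\ell(p,\cdot),q\rangle,\qquad \mathcal E_\ell(q)=L(q,q),\qquad d_\ell(p,q)=L(p,q)-\mathcal E_\ell(q).
$$

It is *proper* if $d_\ell\ge0$. We call a proper loss *admissible* in either of two cases:

- it is bounded;
- $\mathcal Y$ is finite, $\ell$ takes values in $(-\infty,\infty]$, and $\mathcal E_\ell$ is finite, with the convention $0\cdot\infty=0$.

For finite $\mathcal Y$, this covers every real-valued proper loss and the log-loss. No continuity is assumed. An admissible loss is bounded below and has bounded entropy. In the finite case this follows from $\ell(p,y)\ge\mathcal E_\ell(\delta_y)$ and $\mathcal E_\ell\le\max_y\ell(m,y)$.

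For bounded measurable $h:\mathcal Y\to\mathbb R$, the *two-action loss*

$$
\ell_h(p,y)=h(y)\,\mathbf 1\{\langle h,p\rangle<0\}
$$

is proper. It describes the choice between accepting and declining a cost $h(Y)$.

A pair $(U,V)$ of random elements of $\Delta(\mathcal Y)$ is *dominated* if there is a fixed finite measure $\lambda$ with $U,V\ll\lambda$ almost surely. This is automatic for countable $\mathcal Y$, and it holds for density forecasts on $\mathbb R^n$. The *defect* of the pair is

$$
D_\ell(U,V)=\mathbb E[L(U,V)-L(U,U)].
$$

### 1.2 Related work

Decompositions under nesting appear in Kull and Flach (2015), Charpentier and Fernandes Machado (2026) and Wüthrich (2026). Foster and Hart (2026) give a version for individual sequences when the bins refine the forecasts. They also give an approximate version for Lipschitz losses when the forecasts within each bin are close. Related identities for Bayesian updating are studied by Frankel and Kamenica (2019) and Augenblick and Rabin (2021).

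The weakest earlier hypothesis we know of is *sufficiency*, due to DeGroot and Fienberg (1983) for two labels and to Bröcker (2009, equations 14–15) for finitely many. Applied to the conditional laws, it gives (1) under the martingale condition

$$
\mathbb E[Q_{\mathcal B}\mid Q_{\mathcal A}]=Q_{\mathcal A}.\tag{2}
$$

With two labels, proper losses are mixtures of two-action losses (Schervish, 1989), so the reduction to two actions is classical in that case. With more labels there is no such mixture representation. The analogous reduction for *inequalities* between Bayes risks then fails, because projections do not determine the convex order (see Guéant, 2026).

Our proofs draw on several known ideas. Testing projections follows Cramér and Wold. Differentiation along divergence-free measures is studied by Smirnov (1994), Ambrosio and Trevisan (2014) and Alberti and Marchese (2016). We prove the form we need directly, by a comparison argument in the spirit of Minty (1962). The stability bound uses the Fourier slice method (Natterer, 1986), and its critical smoothness is the one found for ReLU ridge approximation (Bach, 2017). The distinction between gradient tests and general vector-field tests also occurs in game theory (Ahunbay, 2024).

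### 1.3 Contributions and organization

**Contributions.**

- **The exact hypothesis for the chain decomposition.** Theorem 2.3 characterizes (1) without assuming nesting or finitely many labels. It contains the proper-loss identities of Charpentier and Fernandes Machado and of Bröcker, and it applies in cases where both of their hypotheses fail.
- **Sharp stability.** Theorem 2.9 gives matching upper and lower bounds on the error in (1), for every $K\ge3$ and every integer order of smoothness.
- **Consequences for calibration and ensembles.** We identify two multi-class calibration notions with each other and separate them from perfect calibration. We also characterize telescoping decompositions without a filtration.

**Organization.** Section 2 states the exact and approximate decompositions. Sections 3 and 4 treat calibration and sequential ensembles, and Section 5 discusses limitations. Proofs are in Appendix A.

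## 2 Decompositions

### 2.1 Exact decompositions

**Lemma 2.1 (The defect is the error in the chain identity).** For arbitrary $\mathcal A,\mathcal B$, admissible $\ell$ and $\mathcal A$-measurable $T$, the right-hand side of (1) equals

$$
\mathbb E[\ell(T,Y)]+D_\ell(Q_{\mathcal A},Q_{\mathcal B}).
$$

Thus (1) holds for every such $T$ if and only if $D_\ell(Q_{\mathcal A},Q_{\mathcal B})=0$.

**Definition 2.2 (Projected martingale).** A pair $(U,V)$ is a *projected martingale* if, for every bounded measurable $h$,

$$
\mathbb E\big[\langle h,V\rangle\mid\langle h,U\rangle\big]=\langle h,U\rangle\quad\text{a.s.}
$$

Here we condition on a single number, whereas (2) conditions on the entire forecast.

**Theorem 2.3 (Chain decomposition for arbitrary information levels).** Let $\mathcal A,\mathcal B$ be any sub-$\sigma$-algebras such that $(U,V)=(Q_{\mathcal A},Q_{\mathcal B})$ is dominated. The following are equivalent.

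- **(a)** Identity (1) holds for every admissible loss and every $\mathcal A$-measurable $T$.
- **(b)** Identity (1) holds for every two-action loss and every $\mathcal A$-measurable $T$.
- **(c)** $(U,V)$ is a projected martingale.
- **(d)** For every $n$, every bounded measurable $\mathbf h:\mathcal Y\to\mathbb R^n$ and every $F\in C^1(\mathbb R^n)$,
$$
\mathbb E\big[\nabla F(\langle\mathbf h,U\rangle)\cdot\langle\mathbf h,V-U\rangle\big]=0.
$$

The equivalences hold for any dominated pair $(U,V)$ if (1) is replaced by $D_\ell(U,V)=0$.

For finite $\mathcal Y$, condition (d) says that the vector measure $A\mapsto\mathbb E[(V-U)\mathbf 1\{U\in A\}]$ is divergence-free. Nesting implies (2), and (2) implies (c), both by the tower property.

For the log-loss, domination is unnecessary. Write $I(Y;\mathcal A)=\mathbb E[\mathrm{KL}(Q_{\mathcal A}\|\bar Q)]$, where $\bar Q$ is the law of $Y$.

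**Corollary 2.4 (Log-loss and information).** On any standard Borel label space, if $(Q_{\mathcal A},Q_{\mathcal B})$ is a projected martingale, then

$$
I(Y;\mathcal B)=I(Y;\mathcal A)+\mathbb E[\mathrm{KL}(Q_{\mathcal B}\|Q_{\mathcal A})]\quad\text{in }[0,\infty].
$$

### 2.2 Comparison with sufficiency

**Proposition 2.5 (When is sufficiency necessary?).** Suppose that $|\mathcal Y|=2$, or that $U$ takes countably many values. Then every projected martingale $(U,V)$ satisfies $\mathbb E[V\mid U]=U$.

In general the two conditions differ. To show this, we realize an arbitrary small drift by actual information levels.

**Lemma 2.6 (Realizing a drift).** Let $|\mathcal Y|=K$ and $R=1/(4K)$. Let $\xi$ be a random vector in $\mathbb H$ and let $b:\mathbb H\to\mathbb H$ be measurable. Assume $|\xi|\le R$, $|b(\xi)|\le R$ and $\mathbb E[b(\xi)]=0$. Then there exist $Y,\mathcal A,\mathcal B$ such that

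$$
Q_{\mathcal A}=m+\xi,\qquad\mathbb E[Q_{\mathcal B}\mid Q_{\mathcal A}]=Q_{\mathcal A}+b(\xi).
$$

**Example 2.7 (The chain identity without sufficiency).** Let $K\ge3$, let $e_1,e_2\in\mathbb H$ be orthonormal, and let $\Theta$ be uniform on $[0,2\pi)$. Apply Lemma 2.6 with

$$
\xi=R(e_1\cos\Theta+e_2\sin\Theta),\qquad b(\xi)=R(-e_1\sin\Theta+e_2\cos\Theta).
$$

Since $b(\xi)=d\xi/d\Theta$, the expectation in (d) is the mean derivative of a periodic function, which is zero. Hence (1) holds for every admissible loss. Yet $|\mathbb E[Q_{\mathcal B}\mid Q_{\mathcal A}]-Q_{\mathcal A}|=R$ almost surely, so both sufficiency and nesting fail.

**Proposition 2.8 (Domination cannot be dropped).** On $\mathcal Y=\mathbb R/\mathbb Z$ there are $Y,\mathcal A,\mathcal B$ and a proper loss with values in $\{0,1\}$ such that $(Q_{\mathcal A},Q_{\mathcal B})$ is a projected martingale and $D_\ell(Q_{\mathcal A},Q_{\mathcal B})=1/4$.

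### 2.3 Approximate decompositions

Let $|\mathcal Y|=K<\infty$. We measure the failure of the two-action identities by

$$
D^\star(U,V)=\sup_{\|h\|_\infty\le1}|D_{\ell_h}(U,V)|.
$$

Let $\mathcal L_0$ be the class of proper losses with $|\ell|\le1$. For an integer $s\ge1$, let $\mathcal L_s\subset\mathcal L_0$ consist of the continuous losses whose weak derivatives in $p$ of order at most $s$ are bounded by $1$. Derivatives are taken inside the simplex, in fixed orthonormal coordinates of $\mathbb H$. Up to scaling, $\mathcal L_1$ is the class of Lipschitz proper losses. Define

$$
\Phi_{K,s}(\varepsilon)=\sup\big\{|D_\ell(Q_{\mathcal A},Q_{\mathcal B})|:\ \ell\in\mathcal L_s,\ D^\star(Q_{\mathcal A},Q_{\mathcal B})\le\varepsilon\big\},
$$

where the supremum also ranges over all $Y,\mathcal A,\mathcal B$.

**Theorem 2.9 (Sharp stability).** For $K\ge3$ and every integer $s\ge0$, there are constants $0<c\le c'<\infty$, depending only on $K$ and $s$, such that

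$$
c\,\varepsilon^{\min(1,\,2s/K)}\le\Phi_{K,s}(\varepsilon)\le c'\,\varepsilon^{\min(1,\,2s/K)}\qquad(0<\varepsilon\le1).
$$

The upper bound holds for arbitrary pairs $(U,V)$.

Lipschitz losses therefore have exponent $2/K$, and a linear bound holds exactly when $s\ge K/2$. For merely bounded losses there is a discontinuity. Theorem 2.3 gives $\Phi_{K,0}(0)=0$, while $\Phi_{K,0}(\varepsilon)\ge c$ for every $\varepsilon>0$. This contrasts with the binary case, where the mixture representation gives a linear bound for all bounded proper losses.

## 3 Calibration

Let $\mathcal Y$ be finite, let $S$ be a random prediction in $\Delta(\mathcal Y)$, and put $C=\mathbb P(Y\in\cdot\mid S)$. Then

$$
D_\ell(S,C)=\mathbb E[\ell(S,Y)]-\mathbb E[\mathcal E_\ell(S)]
$$

is the gap between the loss a score incurs and the loss it predicts for itself.

**Corollary 3.1 (Linear calibration equals proper calibration).** The following are equivalent:

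- **(i)** $\mathbb E[h(Y)\mid\langle h,S\rangle]=\langle h,S\rangle$ almost surely, for every $h$.
- **(ii)** $\mathbb E[\ell(S,Y)]=\mathbb E[\mathcal E_\ell(S)]$ for every admissible loss.

For $K\ge3$, both bounds of Theorem 2.9 remain valid with pairs $(S,C)$ in place of $(Q_{\mathcal A},Q_{\mathcal B})$.

Condition (i) is exact calibration for the linear utilities of Hegazy, Jordan and Dieuleveut (2025). Condition (ii) is decision outcome indistinguishability (Gopalan et al., 2023) for all proper losses. Okoroafor, Kleinberg and Kim (2025) call it proper calibration; see arXiv:2612.32399 for the multi-class form. It differs from decision calibration (Zhao et al., 2021), which also evaluates each loss at decisions optimized for other losses.

**Example 3.2 (A score whose entire loss is miscalibration).** Let $\mathcal Y=\mathbb Z/K\mathbb Z$ with $K\ge3$, and fix $\tau>0$. Put

$$
j(t)=\lfloor t/\tau\rfloor\bmod K,\qquad x(t)=\int_0^\infty e^{-u}\delta_{j(t-u)}\,du.
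$$

Take $\Theta$ uniform on $[0,K\tau)$, and set $S=x(\Theta)$ and $Y=j(\Theta)$. The path $x$ is periodic and satisfies $x'=\delta_j-x$ almost everywhere. Hence $(S,\delta_Y)$ satisfies (d), and (i) and (ii) hold.

Nevertheless, $S$ determines $Y$. While label $j$ is active, $x_j/x_{j-1}$ increases strictly to $e^\tau$ and $x_{j+1}/x_j$ decreases strictly from $e^\tau$. Every other ratio $x_{i+1}/x_i$ equals $e^\tau$. For $K\ge3$, the two exceptional ratios identify $j$.

Thus $C=\delta_Y$, and the whole log-loss is its reliability term $\mathbb E[\mathrm{KL}(C\|S)]$. As $\tau\to0$, the score tends uniformly to $m$ and this term tends to $\log K$.

## 4 Sequential ensembles

If a stagewise method retains only its current score, its information levels need not form a filtration. The next result replaces the filtration hypothesis in the telescoping theorem of Charpentier and Fernandes Machado by an exact condition.

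**Corollary 4.1 (Telescoping without a filtration).** Let $\mathcal A_0,\dots,\mathcal A_N$ be arbitrary, and suppose the laws $Q_t=Q_{\mathcal A_t}$ are dominated. Let $J$ be an independent uniform index in $\{0,\dots,N-1\}$. Then

$$
\mathbb E[\ell(T,Y)]=\mathbb E[d_\ell(T,Q_0)]+\sum_{t=0}^{N-1}\mathbb E[d_\ell(Q_t,Q_{t+1})]+\mathbb E[\mathcal E_\ell(Q_N)]
$$

holds for every admissible loss and every $\mathcal A_0$-measurable $T$ if and only if $(Q_J,Q_{J+1})$ is a projected martingale.

## 5 Discussion and conclusion

**Implications for practice.** Under condition (c), the gap between two Bayes risks is an expected divergence, even when neither forecast contains the other's information. Example 3.2 gives a warning in the other direction. A score can predict its own loss correctly for every proper loss and still gain greatly from recalibration.

**Limitations.** The results concern population quantities, and the constants in Theorem 2.9 are not optimized in $K$. On infinite label spaces we cover bounded losses and the information identity of Corollary 2.4, but not all unbounded losses. For binary or countably valued forecasts, Theorem 2.3 shows that sufficiency is necessary, so it yields no additional exact cases there.

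**Conclusion.** Within this scope, the chain decomposition holds precisely when the drift between the conditional laws is divergence-free. Two-action problems detect this property exactly. Their power to control the error depends on the ratio of the smoothness of the loss to the number of labels.

## A Proofs

### A.1 Proof of Lemma 2.1

Write $(U,V)=(Q_{\mathcal A},Q_{\mathcal B})$. The right-hand side of (1) is

$$
\mathbb E[L(T,U)]-\mathbb E[\mathcal E_\ell(U)]+\mathbb E[L(U,V)].
$$

Conditioning on $\mathcal A$ gives $\mathbb E[L(T,U)]=\mathbb E[\ell(T,Y)]$. No undefined difference occurs, since $\ell$ is bounded below and $\mathcal E_\ell$ is bounded. To see that $D_\ell=0$ is necessary, take $T=U$, whose expected loss is finite. ∎

### A.2 Proof of Theorem 2.3

By Lemma 2.1, it suffices to treat a general dominated pair.

**(a) ⇒ (b).** Two-action losses are bounded and proper.

**(b) ⇒ (c).** Applying (b) to $h-t$ gives

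$$
\mathbb E\big[\langle h,V-U\rangle\,\mathbf 1\{\langle h,U\rangle<t\}\big]=0\qquad(t\in\mathbb R).
$$

A finite signed measure on $\mathbb R$ that vanishes on all these half-lines is zero. This is (c).

**(c) ⇒ (d).** For $F(x)=(\theta\cdot x)^k$, apply (c) to $\theta\cdot\mathbf h$. These functions span the polynomials, which are dense in the $C^1$ norm on every cube. The random vectors in (d) are bounded, so (d) follows.

**(d) ⇒ (c).** Take $n=1$ and let $F'$ range over the continuous functions.

It remains to deduce (a) from (c) and (d). The difficulty is that the law of $U$ may be concentrated where the entropy is not differentiable.

Identify dominated measures with their densities in the separable space $\mathbb L=L^1(\lambda)$, with norm $\|\cdot\|$. By Pettis' theorem, $U$ and $V$ are strongly measurable in $\mathbb L$. Put

$$
B=\mathbb E[V-U\mid U],\qquad\text{so that }\|B\|\le2.
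$$

Call $\phi:\mathbb L\to\mathbb R$ *cylindrical* if $\phi(x)=F(\langle\mathbf h,x\rangle)$ with $F$ and $\mathbf h$ as in (d). These functions form an algebra that is stable under translations. Writing $\partial_w$ for the derivative in direction $w$, condition (d) reads

$$
\mathbb E[\partial_B\phi(U)]=0\quad\text{for every cylindrical }\phi.\tag{3}
$$

**Lemma A.1 (Integration by parts for supergradients).** Assume (3). Let $f:\mathbb L\to\mathbb R$ be $M$-Lipschitz, let $\phi\ge0$ be cylindrical, and let $G=g(U,\cdot)$ with $g$ jointly measurable. Suppose that, on $\{\phi(U)>0\}$, we have $|G|\le M$ and

$$
f(U+z)\le f(U)+\langle G,z\rangle\quad\text{for all }z\in\mathbb L.
$$

Then $\mathbb E[\phi(U)\langle G,B\rangle]=-\mathbb E[f(U)\,\partial_B\phi(U)]$.

*Proof. Step 1: smoothing.* Take increasing finite partitions generating the Borel $\sigma$-algebra of $\mathcal Y$. Let $P_n$ average a density over the cells of the $n$th partition with respect to $\lambda$. Each $P_n$ is a finite-rank contraction, and $P_nx\to x$ for every $x\in\mathbb L$.

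Mollify $f$ on the range of $P_n$ with a smooth probability kernel supported in the ball of radius $1/n$, and compose with $P_n$. The resulting function $f_n$ is cylindrical and $M$-Lipschitz, and

$$
|f_n(x)-f(x)|\le M\big(1/n+\|P_nx-x\|\big).
$$

*Step 2: comparison with a fixed direction.* Let $\psi=\phi\chi$ with $\chi\ge0$ cylindrical, and fix $w\in\mathbb L$. Put

$$
\Lambda(\psi)=-\mathbb E[f(U)\partial_B\psi(U)],\qquad e=M\,\mathbb E\big[\psi(U)\|B-w\|\big].
$$

Applying (3) to $x\mapsto\psi(x)f_n(x+uw)$ gives

$$
-\mathbb E[f_n(U+uw)\,\partial_B\psi(U)]=\mathbb E[\psi(U)\,\partial_Bf_n(U+uw)].
$$

Replacing $\partial_Bf_n$ by $\partial_wf_n$ changes the right-hand side by at most $e$. Average over $u$ between $0$ and $t\ne0$, and let $n\to\infty$. Bounded convergence yields

$$
\left|-\frac1t\int_0^t\mathbb E[f(U+uw)\,\partial_B\psi(U)]\,du-\mathbb E\Big[\psi(U)\frac{f(U+tw)-f(U)}t\Big]\right|\le e.
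$$

The first term tends to $\Lambda(\psi)$ as $t\to0$. On $\{\psi(U)>0\}$, the difference quotient is at most $\langle G,w\rangle$ when $t>0$, and at least $\langle G,w\rangle$ when $t<0$. Taking both one-sided limits gives $|\Lambda(\psi)-\mathbb E[\psi(U)\langle G,w\rangle]|\le e$. Therefore

$$
\big|\Lambda(\psi)-\mathbb E[\psi(U)\langle G,B\rangle]\big|\le2M\,\mathbb E\big[\psi(U)\|B-w\|\big].\tag{4}
$$

*Step 3: partition of unity.* Fix $\eta>0$. Choose a finite $\sigma(U)$-measurable partition $(A_i)$ and vectors $w_i\in\mathbb L$ such that $\sum_i\mathbb E[\mathbf 1_{A_i}\|B-w_i\|]<\eta$.

The $\sigma$-algebras $\sigma(P_nU)$ increase and generate $\sigma(U)$. By martingale convergence, the vector $(\mathbf 1_{A_i})_i$ is an $L^1$ limit of simplex-valued Borel functions of $P_nU$. These functions may be taken smooth: approximate them by continuous functions, project onto the simplex, and mollify. Since each $\|B-w_i\|$ is bounded, we obtain cylindrical $\chi_i\ge0$ with

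$$
\sum_i\chi_i=1,\qquad\sum_i\mathbb E\big[\chi_i(U)\|B-w_i\|\big]<\eta.
$$

Apply (4) to each pair $(\phi\chi_i,w_i)$ and sum. By linearity of $\Lambda$,

$$
\big|\Lambda(\phi)-\mathbb E[\phi(U)\langle G,B\rangle]\big|\le2M\eta\,\|\phi(U)\|_\infty.
$$

Let $\eta\to0$. ∎

**Bounded losses.** Suppose $|\ell|\le M$. Define

$$
f(x)=\inf_{p\in\Delta(\mathcal Y)}\langle\ell(p,\cdot),x\rangle,\qquad G=\ell(U,\cdot).
$$

The function $f$ is $M$-Lipschitz. Propriety gives $f(U)=\langle G,U\rangle$, so $f(U+z)\le f(U)+\langle G,z\rangle$ for all $z$. Lemma A.1 with $\phi=1$ gives $\mathbb E\langle G,B\rangle=0$.

For bounded jointly measurable $g$, we have $\mathbb E\langle g(U,\cdot),V-U\rangle=\mathbb E\langle g(U,\cdot),B\rangle$. This holds for product functions by the definition of $B$, and in general by the monotone class theorem. Hence $D_\ell(U,V)=0$.

**Unbounded losses on a finite label set.** Take $\lambda$ to be counting measure. After adding a constant, assume $\ell\ge0$ and $0\le\mathcal E_\ell\le M_0$. Then $\ell(p,y)\le M_0/p_y$ whenever $p_y>0$.

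Condition (c) gives $\mathbb E[V_y\mid U_y]=U_y$. Thus $V_y=0$ almost surely on $\{U_y=0\}$, and

$$
\mathbb E\Big[\frac{|B_y|}{U_y};\,U_y>0\Big]\le\mathbb E\Big[\frac{V_y+U_y}{U_y};\,U_y>0\Big]\le2.\tag{5}
$$

It follows that

$$
D_\ell(U,V)=\mathbb E\sum_{y:\,U_y>0}\ell(U,y)B_y,\tag{6}
$$

with absolute convergence.

Fix a smooth $\kappa:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $I\subseteq\mathcal Y$, put

$$
\phi_{I,n}(p)=\prod_{y\in I}\kappa(np_y)\prod_{y\notin I}\big(1-\kappa(np_y)\big).
$$

Then $\phi_{I,n}(U)\to\mathbf 1\{\operatorname{supp}U=I\}$. By (5),

$$
\mathbb E|\partial_B\phi_{I,n}(U)|\le2\|\kappa'\|_\infty\sum_y\mathbb E\Big[\frac{|B_y|}{U_y};\,0<U_y\le\frac2n\Big]\longrightarrow0.\tag{7}
$$

Apply (3) to $\phi\,\phi_{I,n}$ and let $n\to\infty$. This shows that (3) still holds after conditioning on any event $\{\operatorname{supp}U=I\}$ of positive probability. On that event, both $U$ and $V$ are supported in $I$. We may therefore treat each such event separately, restrict the labels to $I$, and assume that $U$ has full support. The absolute convergence in (6) and the limit in (7) persist.

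Now set $\phi_n=\phi_{\mathcal Y,n}$ and

$$
f^{(n)}(x)=\inf\big\{\langle\ell(p,\cdot),x\rangle:\ \min_yp_y\ge1/n\big\}\qquad(n\ge K).
$$

This function is $nM_0$-Lipschitz. On $\{\min_yU_y\ge1/n\}$, it has value $\mathcal E_\ell(U)$ and supergradient $\ell(U,\cdot)$ at $U$, and $|\ell(U,\cdot)|\le nM_0$. Off this event, $\phi_n$ and its derivative vanish at $U$. Lemma A.1 and (7) give

$$
\big|\mathbb E[\phi_n(U)\langle\ell(U,\cdot),B\rangle]\big|\le M_0\,\mathbb E|\partial_B\phi_n(U)|\longrightarrow0.
$$

By dominated convergence, (6) is zero. ∎

### A.3 Proof of Corollary 2.4

Take increasing finite partitions generating the Borel $\sigma$-algebra. Let $U_n,V_n,\bar Q_n$ be the restrictions of $Q_{\mathcal A},Q_{\mathcal B},\bar Q$ to the $n$th partition. The pair $(U_n,V_n)$ is a projected martingale. With $H$ the Shannon entropy, Theorem 2.3 for the log-loss gives

$$
\mathbb E[H(U_n)]=\mathbb E[\mathrm{KL}(V_n\|U_n)]+\mathbb E[H(V_n)].
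$$

Since $\mathbb E U_n=\mathbb E V_n=\bar Q_n$, this is equivalent to

$$
\mathbb E[\mathrm{KL}(V_n\|\bar Q_n)]=\mathbb E[\mathrm{KL}(U_n\|\bar Q_n)]+\mathbb E[\mathrm{KL}(V_n\|U_n)].
$$

Along increasing generating partitions, the relative entropy of the restrictions increases to the full relative entropy (Gray, 2011). Monotone convergence finishes the proof. ∎

### A.4 Proof of Proposition 2.5

With two labels, one coordinate determines $U$, so (c) is the martingale condition.

Suppose instead that $U$ takes distinct values $p_1,p_2,\dots$. In the Banach space of bounded measurable functions, each set $\{h:\langle h,p_i-p_j\rangle=0\}$ with $i\ne j$ is a closed hyperplane. By Baire's theorem, some $h_0$ separates all the $p_i$.

For any bounded $h$, the function $h_0+th$ also separates them for all but countably many $t$. Fix such a $t\neq0$. Both $\langle h_0,U\rangle$ and $\langle h_0+th,U\rangle$ generate $\sigma(U)$. Apply (c) to both functions and subtract to obtain $\mathbb E[\langle h,V-U\rangle\mid U]=0$. ∎

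### A.5 Proof of Lemma 2.6

Let $J\in\{0,1\}$ be a fair coin independent of $\xi$. Since $4R=1/K$, both

$$
W_0=m-2b(\xi),\qquad W_1=m+2\xi+2b(\xi)
$$

belong to the simplex. Given $(\xi,J)$, draw $Y$ from $W_J$. Set $\mathcal A=\sigma(\xi)$ and $\mathcal B=\sigma(J,J\xi)$.

Then $Q_{\mathcal A}=(W_0+W_1)/2=m+\xi$. Also $Q_{\mathcal B}=\mathbb E W_0=m$ on $\{J=0\}$, and $Q_{\mathcal B}=W_1$ on $\{J=1\}$. Hence $\mathbb E[Q_{\mathcal B}\mid\xi]=m+\xi+b(\xi)$. ∎

### A.6 Proof of Proposition 2.8

Let $\lambda$ be the uniform law on $\mathbb R/\mathbb Z$, let $\Theta\sim\lambda$, and let $J$ be an independent fair coin. Write $\{\cdot\}$ for the fractional part. Given $(\Theta,J)$, draw $Y$ from $\lambda$ if $J=0$, and from the density $2\{y-\Theta\}$ if $J=1$.

Set $\mathcal A=\sigma(\Theta)$. Let $\mathcal B$ reveal $J$, together with the unordered pair formed by $\Theta$ and $Y$ if $J=0$, and together with $\Theta$ if $J=1$.

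Then $Q_{\mathcal A}=u_\Theta$, where $u_\theta$ has density $\frac12+\{y-\theta\}$. On $\{J=0\}$ we have $Q_{\mathcal B}=(\delta_\Theta+\delta_Y)/2$. On $\{J=1\}$, $Q_{\mathcal B}$ has density $2\{y-\Theta\}$. Therefore

$$
\mathbb E[Q_{\mathcal B}\mid\Theta]-Q_{\mathcal A}=\tfrac14(\delta_\Theta-\lambda).
$$

For bounded $h$, the function $v(\theta)=\langle h,u_\theta\rangle$ is periodic and Lipschitz, with $v'=h-\langle h,\lambda\rangle$ almost everywhere. So, for every continuous $\psi$,

$$
\mathbb E\big[\psi(\langle h,Q_{\mathcal A}\rangle)\langle h,Q_{\mathcal B}-Q_{\mathcal A}\rangle\big]=\tfrac14\int_0^1\psi(v)\,v'\,d\theta=0.
$$

The pair is thus a projected martingale.

Take $\ell(p,y)=\mathbf 1\{p=u_y\}$. The laws $u_\theta$ are distinct and atomless, so $L(p,p)=0$ for all $p$. Since $\ell\ge0$, the loss is proper. Its defect is the expected mass that $Q_{\mathcal B}$ puts on the point $\Theta$, which is $1/4$. ∎

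### A.7 Proof of Theorem 2.9

Constants implicit in $\lesssim$ and $\gtrsim$ depend only on $K$ and $s$. Recall that $\dim\mathbb H=K-1$. We use the convention $\widehat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$.

Put $\xi=U-m$ and $\beta=V-U$, so that $|\xi|<1$ and $|\beta|\le2$. For a unit vector $\theta\in\mathbb H$, define

$$
F_\theta(t)=\mathbb E\big[(\theta\cdot\beta)\mathbf 1\{\theta\cdot\xi<t\}\big].
$$

This is the defect of $\ell_h$ for $h=\theta-t\mathbf 1$. Conversely, every nonconstant $h$ with $\|h\|_\infty\le1$ equals $\alpha(\theta-t\mathbf 1)$ for some $\theta$, $t$ and $0<\alpha\le\sqrt K$. Constant $h$ have zero defect. Hence

$$
\tfrac12\sup_{\theta,\,|t|\le1}|F_\theta(t)|\le D^\star(U,V)\le\sqrt K\,\sup_{\theta,\,t}|F_\theta(t)|.\tag{8}
$$

**Upper bound.** For $s=0$, use $|D_\ell|\le2$. Assume now that $s\ge1$ and $D^\star(U,V)\le\varepsilon$. Taking $t=1$ in (8) gives $|\mathbb E\beta|\le2\varepsilon$. The function

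$$
Z_\theta(t)=F_\theta(t)-(\theta\cdot\mathbb E\beta)\mathbf 1\{t>0\}
$$

is supported in $[-1,1]$ and bounded by $4\varepsilon$. By Plancherel's theorem, $\|\widehat Z_\theta\|_{L^2}\lesssim\varepsilon$. Direct integration gives

$$
\mathbb E\big[(\theta\cdot\beta)(e^{ir\theta\cdot\xi}-1)\big]=-ir\,\widehat Z_\theta(-r).
$$

Let $g$ be a Schwartz function on $\mathbb H$. Fourier inversion in polar coordinates yields

$$
\mathbb E\big[(\nabla g(\xi)-\nabla g(0))\cdot\beta\big]=(2\pi)^{1-K}\int_{|\theta|=1}\int_0^\infty r^K\,\widehat g(r\theta)\,\widehat Z_\theta(-r)\,dr\,d\theta.
$$

By the Cauchy–Schwarz inequality in $dr\,d\theta$,

$$
\big|\mathbb E[\nabla g(\xi)\cdot\beta]\big|\lesssim\varepsilon|\nabla g(0)|+\varepsilon\Big(\int_{\mathbb H}|\omega|^{K+2}|\widehat g(\omega)|^2d\omega\Big)^{1/2}.\tag{9}
$$

Now let $\ell\in\mathcal L_s$. The orthogonal projection of $\ell(p,\cdot)$ onto $\mathbb H$ is a continuous selection of supergradients of the concave function $\mathcal E_\ell$. It is therefore the gradient of $\mathcal E_\ell$ inside the simplex, and $\|\mathcal E_\ell\|_{W^{s+1,\infty}}\lesssim1$ there.

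A bounded Lipschitz domain admits a bounded extension operator for $W^{s+1,\infty}$ (Stein, 1970, Chapter VI, Theorem 5). Extend $x\mapsto\mathcal E_\ell(m+x)$ and multiply by a fixed smooth cutoff equal to $1$ on the unit ball. We obtain $f$ with fixed compact support and $\|f\|_{W^{s+1,\infty}}\lesssim1$. By continuity of $\ell$ and $\nabla f$ up to the boundary,

$$
D_\ell(U,V)=\mathbb E[\nabla f(\xi)\cdot\beta].
$$

Choose a real Schwartz kernel $\rho$ whose Fourier transform is supported in the unit ball and equals $1$ near the origin. It has integral $1$, and all its higher moments vanish. For $0<\delta\le1$, let $\rho_\delta=\delta^{1-K}\rho(\cdot/\delta)$ and $g=f*\rho_\delta$. Taylor's formula gives $\|\nabla f-\nabla g\|_\infty\lesssim\delta^s$, and in particular $|\nabla g(0)|\lesssim1$. Since $\widehat g$ vanishes for $|\omega|>1/\delta$,

$$
\int|\omega|^{K+2}|\widehat g|^2\lesssim\delta^{-(K-2s)_+}\int(1+|\omega|)^{2s+2}|\widehat f|^2\lesssim\delta^{-(K-2s)_+}.
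$$

Together with (9), this gives

$$
|D_\ell(U,V)|\lesssim\delta^s+\varepsilon\,\delta^{-(K/2-s)_+}.
$$

The choice $\delta=\varepsilon^{2/K}$ proves the upper bound.

**Losses used in the lower bounds.** For a concave $C^1$ function $f$ on $\mathbb H$, Savage's (1971) formula

$$
\ell^f(p,y)=f(p-m)+\nabla f(p-m)\cdot(\delta_y-p)
$$

defines a proper loss, by the tangent inequality. If the derivatives of $f$ of order at most $s+1$ are $\lesssim1$ on the unit ball, a fixed positive multiple of $\ell^f$ belongs to $\mathcal L_s$. For the levels constructed in Lemma 2.6,

$$
D_{\ell^f}=\mathbb E[\nabla f(\xi)\cdot b(\xi)],
$$

and $\beta$ may be replaced by $b(\xi)$ in $F_\theta$.

**Lower bound for $s\ge1$.** Let $\xi$ be uniform on the open ball of radius $R$ in $\mathbb H$. Fix a nonzero smooth function $\psi$ with compact support in that ball. For real $N\ge1$ and $0<a\le1$, put

$$
\varphi_N(x)=\psi(x)\cos(N|x|^2),\qquad b=c_0\,a\,N^{-1}\nabla\varphi_N,
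$$

where $c_0>0$ is a fixed constant ensuring $|b|\le R$. Compact support gives $\mathbb E[b(\xi)]=0$, so Lemma 2.6 applies.

Fourier inversion and the Fresnel integral give, for $u\in C_c^\infty(\mathbb R^n)$,

$$
\Big|\int u(z)e^{iN|z|^2}dz\Big|\le(4\pi N)^{-n/2}\|\widehat u\|_{L^1}.\tag{10}
$$

The slices $z\mapsto\psi(t\theta+z)$, defined on $\theta^\perp\subset\mathbb H$, have uniformly bounded supports and derivatives. Their Fourier transforms are therefore uniformly bounded in $L^1$. Integrating in the direction $\theta$ and applying (10) with $n=K-2$ gives

$$
|F_\theta(t)|\lesssim\frac aN\Big|\int_{\theta^\perp}\psi(t\theta+z)\cos(Nt^2+N|z|^2)\,dz\Big|\lesssim aN^{-K/2}.
$$

By (8), $D^\star\le c_1aN^{-K/2}$ for a constant $c_1\ge1$.

Next, define

$$
f_\pm(x)=-A|x|^2\pm N^{-s-1}\varphi_N(x).
$$

Derivatives of $\varphi_N$ of order $k$ are $O(N^k)$. Since $s\ge1$, a sufficiently large constant $A$ makes both functions concave for all $N\ge1$. Their derivatives of order at most $s+1$ are $\lesssim1$ on the unit ball. Moreover,

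$$
D_{\ell^{f_+}}-D_{\ell^{f_-}}=2c_0\,a\,N^{-s-2}\,\mathbb E|\nabla\varphi_N(\xi)|^2\gtrsim aN^{-s}.
$$

For the last step, note that $N^{-2}\int|\nabla\varphi_N|^2$ is continuous and positive on $[1,\infty)$. By (10), it tends to $2\int|x|^2\psi^2>0$.

After normalization, one of the two losses belongs to $\mathcal L_s$ and has $|D_\ell|\gtrsim aN^{-s}$. Each of the choices

$$
(a,N)=(1/c_1,\ \varepsilon^{-2/K}),\qquad(a,N)=(\varepsilon/c_1,\ 1)
$$

gives $D^\star\le\varepsilon$. Hence

$$
\Phi_{K,s}(\varepsilon)\gtrsim\max(\varepsilon^{2s/K},\varepsilon)=\varepsilon^{\min(1,\,2s/K)}.
$$

**Lower bound for $s=0$.** Let $\mathbf n$ be uniform on the unit circle of a plane in $\mathbb H$, and let $\zeta$ be an independent uniform sign. For $0<\eta<R/4$, apply Lemma 2.6 with

$$
\xi=(R/2+\eta\zeta)\mathbf n,\qquad b(\xi)=R\zeta\mathbf n.
$$

Write $\theta\cdot\mathbf n=\alpha\cos\Theta$, with $\Theta$ a uniform angle. If $\alpha=0$, then $F_\theta=0$. Otherwise, the contributions of the two signs to $F_\theta(t)$ cancel unless

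$$
\big|(R/2)\cos\Theta-t/\alpha\big|\le\eta.
$$

This event has probability $\lesssim\sqrt\eta$, uniformly in $t$ and $\alpha$. By (8), $D^\star\le\varepsilon$ once $\eta$ is small enough.

Choose a convex $C^1$ function $\gamma$ that vanishes on $[0,R/2-\eta]$ and has slope $1$ on $[R/2+\eta,\infty)$. Then $f(x)=-\gamma(|x|)$ is concave and $C^1$, with $|\ell^f|\le3$ and $D_{\ell^f}=-R/2$. Hence $\Phi_{K,0}(\varepsilon)\ge R/6$. ∎

### A.8 Proof of Corollary 3.1

By the tower property, (i) says that $(S,C)$ is a projected martingale. Condition (ii) says that all its defects vanish. Theorem 2.3 gives the equivalence.

The upper bound of Theorem 2.9 was proved for arbitrary pairs. For the lower bounds, use the same $\xi$ and $b$, set $S=m+\xi$, and draw $Y$ from $m+\xi+b(\xi)$. Then $C-S=b(\xi)$, so every defect is unchanged. ∎

### A.9 Proof of Corollary 4.1

Expanding as in Lemma 2.1, the right-hand side equals

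$$
\mathbb E[\ell(T,Y)]+\sum_{t=0}^{N-1}D_\ell(Q_t,Q_{t+1})=\mathbb E[\ell(T,Y)]+N\,D_\ell(Q_J,Q_{J+1}).
$$

The expected loss is finite for $T=Q_0$, so the identity holds for all $T$ exactly when the last defect vanishes. Apply Theorem 2.3 to the dominated pair $(Q_J,Q_{J+1})$. ∎
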